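# Optimal uncertainty regions for partial correlation when data are missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct uncertainty regions for a partial correlation under nonignorable dropout that learn the sensitivity parameter from the data. They have uniform asymptotic coverage whether or not this parameter is identified. Their width is of the best possible order when the parameter is at most 2/3 in absolute value. We also give an asymptotically normal estimator that needs no sensitivity parameter, and the sharp rates at which a partial correlation can be detected.

## 1 Introduction

This paper studies how precisely a partial correlation $\rho$ can be determined when one of the two variables is missing not at random. We use the model of Gorbach and de Luna (2017), hereafter GdL. Dropout follows a probit model whose error has correlation $\gamma_0$ with the outcome error, and the rest of the outcome error has an unspecified distribution. Their main result (GdL, Theorem 4.1) states that a bias corrected estimator is consistent and asymptotically normal when $\gamma_0$ is known. For unknown $\gamma_0$ they take a union of confidence intervals over its plausible values. In general, the width of this union does not tend to zero with the sample size $N$.

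Regions of this type go back to Vansteelandt et al. (2006) and Genbäck et al. (2015). Later work, including Genbäck and de Luna (2019) and Genbäck (2026), also fixes the range of the sensitivity parameter in advance. Point estimators without an exclusion restriction usually rely on a nonlinear selection term (Heckman, 1979; Kim and Lee, 2025). The closest work on rates is Song (2026). For normal errors and a covariate density bounded above and below on a cube, Song shows that the minimax rate for the regression slopes is $N^{-1/3}$, and leaves open the sharp rates along general drifting sequences of parameters.

We assume neither a known $\gamma_0$ nor normal outcome errors, and we allow the selection term to be exactly linear. Our main result, Theorem 4.2, gives a region with uniform coverage and an explicit bound on its width at each data law. Theorem 4.3 gives a matching lower bound for $|\gamma_0|\le 2/3$, which also holds along drifting sequences. The region shrinks to a point as soon as dropout depends on some covariate. Outside two degenerate situations, asymptotic normality holds with $\gamma_0$ unknown (Theorem 4.4). As a preliminary step we replace the standard error of GdL, which can give arbitrarily low coverage.

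Sections 2 and 3 fix the parameter and the model, and Section 4 contains the theorems. Section 5 applies them to testing $\rho=0$, where the sharp rates are $N^{-1/3}$, $N^{-3/10}$ and $N^{-5/18}$. Section 6 discusses related ideas and limitations. The proofs are in the appendices.

## 2 Partial correlation

Write $X=(1,X_2,\ldots,X_p)$ and $X_*=(1,X_3,\ldots,X_p)$, and let
$$X_1=X\beta+\xi_1,\qquad X_2=X_*\theta+\xi_2$$
be linear projections with residual variances $\sigma^2>0$ and $\tau^2>0$. The partial correlation of $X_1$ and $X_2$ given $X_3,\ldots,X_p$ is
$$\rho=g(\beta_2\tau/\sigma),\qquad g(x)=x/\sqrt{1+x^2}.\tag{2.1}$$

## 3 Missing data mechanism (MDM)

**MDM A** (GdL). The vector $X$ is always recorded, and $X_1$ is recorded when $Z=1$, where
$$Z=\mathbb 1(X\delta+\eta>0),\qquad \xi_1=\gamma_0\sigma\eta+\epsilon .$$
Here $X,\eta,\epsilon$ are mutually independent, $\eta\sim\mathcal N(0,1)$ and $\mathrm E\epsilon=0$. The laws of $X$ and $\epsilon$ are unknown and may be discrete. We suppose that $\gamma_0$ lies in a given closed interval $\Gamma\subset[-1,1]$. The choice $\Gamma=[-1,1]$ imposes nothing.

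Put $u=-X\delta$, $\kappa=\gamma_0\sigma$ and $\lambda(v)=\phi(v)/\Phi(-v)$. Let $W_v$ have the law of $\eta-\lambda(v)$ given $\eta>v$. Its characteristic function is
$$\psi(v,t)=\exp\{-t^2/2-\mathrm it\lambda(v)\}\,\Phi(\mathrm it-v)/\Phi(-v),$$
and its cumulants are $K_2(v)=1-\lambda'(v)$ and $K_j(v)=(-1)^{j-1}\lambda^{(j-1)}(v)$ for $j\ge3$. Given $X$ and $Z=1$,
$$X_1=X\beta+\kappa\lambda(u)+e,\qquad e\sim\kappa W_u+\epsilon,\tag{3.1}$$
with independent summands. In particular, $e$ has conditional mean zero and conditional variance $\sigma^2-\kappa^2\lambda'(u)$.

A subscript $c$ denotes conditioning on being a complete case, $Z=1$. Let $Xb$ and $X\ell$ be the complete case linear projections of $X_1$ and $\lambda(u)$, and set
$$r=\lambda(u)-X\ell,\qquad \omega^2=\mathrm E_c(X_1-Xb)^2,\qquad \mu=\mathrm E_c\{\lambda'(u)-r^2\}<1.$$
By (3.1), $b=\beta+\kappa\ell$ and $\omega^2=\sigma^2(1-\mu\gamma_0^2)$. A postulated value $\gamma$ therefore leads to
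$$\sigma_\gamma=\frac{\omega}{\sqrt{1-\mu\gamma^2}},\quad k_\gamma=\gamma\sigma_\gamma,\quad \beta_\gamma=b-k_\gamma\ell,\quad \rho_\gamma=g\Big(\frac{\tau b_2}{\omega}\sqrt{1-\mu\gamma^2}-\tau\ell_2\gamma\Big).\tag{3.2}$$
At $\gamma=\gamma_0$ these equal $\sigma,\kappa,\beta,\rho$.

The information about $\gamma_0$ is described by
$$s=\mathrm{sd}_c(u),\qquad a_1=\mathrm{sd}_c(r),\qquad a_j=\mathrm{sd}_c\{K_j(u)\}\quad(j\ge2).$$
Thus $s$ measures how much dropout depends on the covariates, and $a_1$ measures the nonlinearity of the inverse Mills ratio. For a law $P$ satisfying MDM A, define
$$d(\gamma)=\sum_{j\ge1}\frac{a_j|\gamma^j-\gamma_0^j|}{(j!)^2},\qquad w_P(x)=x+\sup\{|\rho_\gamma-\rho|:\gamma\in\Gamma,\ d(\gamma)\le x\}.\tag{3.3}$$
Both depend on the law of $\epsilon$ only through its variance. The weights in $d$ serve only to make the series converge.

## 4 Inference

We observe $N$ independent units, of which $n$ are complete cases. Uniform statements refer to *regular families* of laws, defined in Appendix A. Regularity places no lower bound on $s$, $a_1$ or $|\gamma_0|$. Any single law with finite fourth moments and nonsingular $\mathrm EX^TX$ forms a regular family. None of the procedures depends on the family.

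### 4.1 Inference for known $\gamma_0$

Let $\hat\delta$ be the probit maximum likelihood estimator and $\hat u=-X\hat\delta$. Define $\hat b,\hat\ell,\hat\omega,\hat\mu$ by replacing $u$ with $\hat u$ and $\mathrm E_c$ with the complete case average. Let $\hat\theta,\hat\tau$ be the full sample analogues of $\theta,\tau$. Substitution in (3.2) gives $\hat\sigma_\gamma,\hat k_\gamma,\hat\beta_\gamma,\hat\rho_\gamma$. Apart from degrees of freedom corrections, $\hat\rho_\gamma$ is the estimator of GdL.

Since $\lambda'(u)=\lambda(u)\{\lambda(u)-u\}$, the vector $\hat\vartheta_\gamma=(\hat\delta,\hat\beta_\gamma,\hat\sigma_\gamma,\hat\theta,\hat\tau)$ solves $\sum_i m_i=0$, where
$$m=\begin{pmatrix}X^T\{Z\lambda(u)-(1-Z)\lambda(-u)\}\\ ZX^T\{X_1-X\beta-\gamma\sigma\lambda(u)\}\\ Z[(X_1-X\beta)^2-\sigma^2\{1+\gamma^2u\lambda(u)\}]\\ X_*^T(X_2-X_*\theta)\\ (X_2-X_*\theta)^2-\tau^2\end{pmatrix}.\tag{4.1}$$
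Let $\hat A=\sum_i\partial m_i/\partial\vartheta$, and let $\dot\rho$ be the row gradient of (2.1). Evaluating everything at $\hat\vartheta_\gamma$, put
$$\hat\Sigma_\gamma=\hat A^{-1}\Big(\sum_i m_im_i^T\Big)\hat A^{-T},\qquad \widehat{\mathrm{se}}_\gamma^2=\dot\rho\,\hat\Sigma_\gamma\,\dot\rho^T.\tag{4.2}$$
Let $\mathrm{CI}(\gamma,\alpha)$ be the interval with endpoints $\hat\rho_\gamma\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{se}}_\gamma$. These quantities exist with probability tending to one, and may be defined arbitrarily otherwise.

**Theorem 4.1.** *Uniformly over any regular family,* $(\hat\rho_{\gamma_0}-\rho)/\widehat{\mathrm{se}}_{\gamma_0}\to_d\mathcal N(0,1)$.

Appendix A contains the proof. The standard error stated in GdL cannot be used here, since among other things it omits the sampling variation of the denominator of $\hat\rho_\gamma$.

For an example, take $p=2$, $\delta=0$, $\gamma_0=0$, $\beta_2=\sigma=1$, and $X_2=\pm1$ with equal probabilities. Then $\hat\tau=1+O_p(N^{-1})$. The complete case influence functions of the slope and of $\hat\sigma_0$ are $X_2\epsilon$ and $(\epsilon^2-1)/2$, which are uncorrelated. As $g'(1)^2=1/8$, the limiting variance of $\sqrt n(\hat\rho_0-\rho)$ is $(\mathrm E\epsilon^4+3)/32$. However, $n$ times the squared standard error of GdL tends to $1/2$. Their 95% interval thus has limiting coverage
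$$2\Phi\big(4\cdot1.96/\sqrt{\mathrm E\epsilon^4+3}\big)-1,$$
which can be arbitrarily small. The example also shows why we assume four moments where GdL assume two.

### 4.2 Inference for unknown $\gamma_0$

We discard the values of $\gamma$ that the data contradict. By (3.1), the conditional mean of $\exp(\mathrm ite/\sigma)/\psi(u,\gamma_0t)$ among complete cases does not depend on $X$, whatever the law of $\epsilon$. For $|t|\le1$ this ratio has modulus at most 2. It therefore gives access to all the cumulants in (3.3) without further moment assumptions.

In the following definitions, $X_1$, $\hat u$, $\hat\lambda=\lambda(\hat u)$ and $\hat r=\hat\lambda-X\hat\ell$ are $n$-vectors over the complete cases. Functions act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $\hat e$ be the residual vector from regressing $X_1$ on $X$ and $\hat\lambda$, which is defined even under exact collinearity. Let $H_1$ be the orthogonal projection on the span of $\hat r$. For $J\ge2$, let $H_J$ be the orthogonal projection on the span of $K_2(\hat u),\ldots,K_J(\hat u)$, each centred at its average. Define
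$$T(\gamma)=\frac{\|H_1(X_1-\hat k_\gamma\hat\lambda)\|}{\hat\sigma_\gamma}+\sum_{J\ge2}2^{-J}\int_0^1\Big\|H_J\frac{\exp(\mathrm it\hat e/\hat\sigma_\gamma)}{\psi(\hat u,\gamma t)}\Big\|\,dt.\tag{4.3}$$
The proofs are unchanged if the sum is stopped at any $J_N\to\infty$.

Let $\hat S$ be the complete case average of $X^TX$, and let $\hat\Sigma^\delta_\gamma$ and $\hat\Sigma^\sigma_\gamma$ be the diagonal blocks of $\hat\Sigma_\gamma$ for $\delta$ and $\sigma$. The statistic is compared with
$$B(\gamma)=3+\sqrt p+3\{\mathrm{tr}(n\hat S\hat\Sigma_\gamma^\delta)\}^{1/2}+\Big(\frac{\|\hat r\|}{\hat\sigma_\gamma}+\frac{\|\hat e\|}{\hat\sigma_\gamma^2}\Big)(\hat\Sigma^\sigma_\gamma)^{1/2}.$$
For a chosen $q>0$, the uncertainty region is
$$\mathrm{UR}^*=\bigcup_{\gamma\in\hat\Gamma}\mathrm{CI}(\gamma,\alpha),\qquad \hat\Gamma=\{\gamma\in\Gamma:T(\gamma)\le qB(\gamma)\}.$$
The accompanying point estimator is $\hat\rho_{\hat\gamma}$, where $\hat\gamma$ is the smallest minimizer of $T$ on $\Gamma$.

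**Theorem 4.2.** *Let $\mathcal P$ be a regular family.*

*(i) The coverage satisfies*
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P}P(\rho\in\mathrm{UR}^*)\ge1-\alpha-3/q^2 .$$

*(ii) For every $\alpha'>0$ there is a constant $C$ such that, for all large $N$ and all $P\in\mathcal P$, the following holds with probability at least $1-\alpha'$. The estimator $\hat\rho_{\hat\gamma}$ and every point of $\mathrm{UR}^*$ lie within $CN^{-1/2}$ of the set*
$$\{\rho_\gamma:\gamma\in\Gamma,\ d(\gamma)\le CN^{-1/2}\}.$$
*In particular, they lie within $w_P(CN^{-1/2})$ of $\rho$.*

The proof is in Appendix B. Any confidence level can be obtained by choosing $\alpha$ and $q$. By construction, $\mathrm{UR}^*$ is contained in the union of the intervals $\mathrm{CI}(\gamma,\alpha)$ over all of $\Gamma$.

### 4.3 Optimality

**Theorem 4.3.** *For every regular family $\mathcal P$ and every $\alpha'>0$ there are a constant $c>0$ and a regular family $\mathcal P'\supset\mathcal P$ with the following property. Let $N\ge1$, and let $P\in\mathcal P$ have $|\gamma_0|\le2/3$. There is $P_0\in\mathcal P'$, obtained from $P$ by changing only the law of $\epsilon$ and keeping its variance, such that every region $\mathcal R$ with coverage at least $1-\alpha$ throughout $\mathcal P'$ satisfies*
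$$P_0\{\operatorname{diam}\mathcal R\ge c\,w_P(cN^{-1/2})\}\ge1-2\alpha-\alpha'.$$

This and the remaining results are proved in Appendix C. Note that $w_{P_0}=w_P$ and that Theorem 4.2 applies to $\mathcal P'$. So, for each covariate law and each $(\beta,\delta,\sigma,\gamma_0)$ in the stated range, $\mathrm{UR}^*$ has the smallest possible diameter in the worst case over the shape of $\epsilon$, up to constant factors in the diameter and the sample size.

### 4.4 Inference at a fixed law

To obtain a normal limit without knowing $\gamma_0$, treat $\kappa$ as an additional parameter. Put $e=X_1-X\beta-\kappa\lambda(u)$ and $f=e^2-\sigma^2+\kappa^2\lambda'(u)$. Replace the second and third blocks of (4.1) by
$$ZX^Te,\qquad Zf,\qquad Z\{\lambda(u)e-\kappa\lambda'(u)f/\sigma^2\}.\tag{4.4}$$
Take one Newton step for the resulting equations, starting from $(\hat\vartheta_{\hat\gamma},\hat k_{\hat\gamma})$. Compute $\tilde\rho$ and $\widetilde{\mathrm{se}}$ at the new point from (2.1) and (4.2), using the new estimating function.

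**Theorem 4.4.** *Let $P$ satisfy MDM A with finite fourth moments and nonsingular $\mathrm EX^TX$. If $a_1>0$ or $s\gamma_0\ne0$, then $\tilde\rho$ is $\sqrt N$-consistent and*
$$(\tilde\rho-\rho)/\widetilde{\mathrm{se}}\to_d\mathcal N(0,1).$$

Heckman's two-step estimator requires $a_1>0$. The second alternative covers, for example, a single binary covariate, for which $a_1=0$.

**Corollary 4.4.1.** *Let $\Gamma$ have positive length, and fix a law $P$ satisfying MDM A with finite fourth moments and nonsingular $\mathrm EX^TX$. For any $C>0$, $w_P(CN^{-1/2})$ is of order $N^{-1/2}$, with two exceptions. It is of order $N^{-1/4}$ if $a_1=\gamma_0=0$ and $\ell_2\neq0$. It is bounded away from zero if $s=0$ and $\rho\ne0$.*

In contrast, (3.2) shows that the union over all of $\Gamma$ has positive limiting width unless $\ell_2=b_2\mu=0$.

## 5 Application

The question in the brain imaging study analysed by GdL is whether $\rho$ differs from zero. We determine how large $\rho$ must be for this to be detectable uniformly, including when dropout depends only weakly on the covariates.

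We consider designs with $a_1\ge s^2/M$ for a constant $M$. This holds in a regular family if $(X_2,\ldots,X_p)$ has a density bounded below on a fixed ball. Indeed $\lambda''>0$, so on that ball the second differences of $r$, with a fixed step in the direction of $(\delta_2,\ldots,\delta_p)$, are at least a constant times $s^2$.

Lemma B.1 shows that $K_3$ has exactly one stationary point $u^*$. Numerically $u^*\approx-1.002$, which corresponds to the response rate $\pi^*=\Phi(-u^*)\approx0.842$.

**Corollary 5.1.** *Let $\mathcal P$ be a regular family with $a_1\ge s^2/M$, and take $\nu$ from any row that applies.*

| Further assumption | $\nu$ |
|---|---|
| $\Gamma\subset[0,1]$ (known sign) | $1/3$ |
| $P(Z=1)$ is bounded away from $\pi^*$ over $\mathcal P$ | $3/10$ |
| none | $5/18$ |

*(i) Uniformly over $\mathcal P$, $\hat\beta_{\hat\gamma,2}-\beta_2=O_p(N^{-\nu})$, and both $|\hat\rho_{\hat\gamma}-\rho|$ and $\operatorname{diam}\mathrm{UR}^*$ are*
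$$O_p\big[N^{-\nu}+|\rho|\min\{1,(s\sqrt N)^{-1}\}\big].$$

*(ii) For every $\alpha'>0$ there is $C$ such that, for large $N$, $P(0\notin\mathrm{UR}^*)\ge1-\alpha'$ for all $P\in\mathcal P$ with $|\rho|\ge CN^{-\nu}$.*

*(iii) Suppose that $\Gamma$ contains a neighbourhood of zero (a right neighbourhood for the first row). For each row there is a family satisfying its assumptions with the following property. For every $\alpha'>0$ there is $c>0$ such that the two maximal error probabilities of any test of $\rho=0$ against $|\rho|\ge cN^{-\nu}$ sum to at least $1-\alpha'$.*

When the sign of $\gamma_0$ is known, as GdL assume in their application, the rate of Song (2026) is therefore attained without normality. When the sign is unknown, it must be learned from the way the mean and the odd cumulants vary with the covariates, and the rate is slower. Near $\pi^*$ the third cumulant is almost constant, so the fifth has to be used.

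## 6 Discussion

Several ingredients are borrowed. Stacking estimating equations is a standard route to two-step standard errors; see Meijer and Wansbeek (2007) for selection models. Restricting a nuisance parameter to a preliminary confidence set follows Berger and Boos (1994), and inverting moment tests under weak identification follows Stock and Wright (2000). Moduli of continuity and two-point bounds are used as in Donoho and Liu (1991) and Low (1997). Identification from changing variances is familiar from Rigobon (2003).

Third cumulants have a long history in the normal selection model (Lee and Chesher, 1986). The proof of Corollary 5.1 combines a curvature inequality with a cumulant inequality in the manner of Song (2026). In the normal model the level of the third cumulant identifies $\kappa$. Here $\epsilon$ can absorb that level, so our lower bounds do not apply to the normal submodel.

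The results have limitations. The lower bound is not proved for $|\gamma_0|>2/3$, and mechanisms B and C of GdL are not treated. The threshold $qB(\gamma)$ comes from Chebyshev's inequality and is very conservative, so it may discard nothing in samples of a few hundred. The estimator $\hat\rho_{\hat\gamma}$ and Theorem 4.4 do not use this threshold. We have not studied finite sample performance.

Finally, learning $\gamma_0$ makes full use of the probit link and of the independence of $\epsilon$ in MDM A. With an unspecified joint error law, the slopes are in general only partially identified (Honoré and Hu, 2020).

## Appendix A

**Regularity assumptions.** A family $\mathcal P$ of laws satisfying MDM A, with fixed $p$ and $\gamma_0\in\Gamma$, is *regular* if, for some $M$:

1. $|\beta|,|\delta|,\sigma,1/\sigma\le M$, and the eigenvalues of $\mathrm EX^TX$ are at least $1/M$;
2. $|X|^4+\epsilon^4$ is uniformly integrable over $\mathcal P$;
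3. $\mathrm E_cr^4\le M\,\mathrm E_cr^2$.

Assumption 3 is automatic, with a larger $M$, for a single law or for uniformly bounded covariates.

Below, $c$ and $C$ are positive constants that do not depend on $P\in\mathcal P$, $\gamma$ or $N$, and $\asymp$ means equality up to such constants. Stochastic orders are taken along an arbitrary sequence $P_N\in\mathcal P$, which is equivalent to uniformity. We use throughout that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$ (Sampford, 1953).

By assumption 2, the eigenvalues of $\mathrm E\{X^TX\,\mathbb 1(|X|\le C)\}$ are at least $1/(2M)$ for large $C$, and $u$ is bounded on $\{|X|\le C\}$. Hence $P(Z=1)$, $1-\mu$, and the eigenvalues of $\mathrm E_cX^TX$ and of the probit information are bounded away from zero. It follows that $b,\ell,\mu,\theta$ are bounded, that $\omega,\tau,\sigma_\gamma\asymp1$, and that $s\asymp|(\delta_2,\ldots,\delta_p)|$. Using also that $\lambda$ is Lipschitz, we get
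$$\mathrm E_c(u-\mathrm E_cu)^4\le Cs^4,\qquad a_1+|\ell_2|\le Cs.\tag{A.1}$$

**Proof of Theorem 4.1.** Let $F=|X|^2+X_1^2$, so that $F^2$ is uniformly integrable. On bounded parameter sets, $m$ and its first derivatives are bounded by $CF$, and its second derivatives by $CF^{3/2}$.

**Consistency.** The average probit log-likelihood is concave, and its gradient at $\delta$ is $O_p(N^{-1/2})$. With probability tending to one, its Hessian is at most $-cI$ on a fixed small ball around $\delta$. Thus $\hat\delta-\delta=O_p(N^{-1/2})$.

The other estimators are smooth functions of averages whose summands, and their $\delta$-derivatives, are bounded by $CF$. Therefore
$$\sup_{|\gamma|\le1}\big(|\hat\beta_\gamma-\beta_\gamma|+|\hat\sigma_\gamma-\sigma_\gamma|+|\hat\rho_\gamma-\rho_\gamma|\big)=O_p(N^{-1/2}),\tag{A.2}$$
and $\hat\theta,\hat\tau,\hat\mu$ have errors of the same order.

**Asymptotic normality.** The matrix $\hat A/N$ is block triangular. Its diagonal blocks for $\delta$, $\theta$ and $\tau$ have inverses of order $O_p(1)$. Its $(\beta,\sigma)$ block is
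$$-\frac nN\begin{pmatrix}\hat S&\gamma\hat S\hat\ell\\ 2\hat k_\gamma\hat\ell^T\hat S&2\hat\sigma_\gamma(1+\gamma^2\hat u^T\hat\lambda/n)\end{pmatrix},$$
where the Schur complement of $\hat S$ is $2\hat\sigma_\gamma(1-\hat\mu\gamma^2)$. Hence
$$\sup_{|\gamma|\le1}\|\hat\Sigma_\gamma\|=O_p(N^{-1}).\tag{A.3}$$
The same computation shows that $A=\mathrm E\,\partial m/\partial\vartheta$ has a bounded inverse at the true parameter.

At the true parameter, $\mathrm Em=0$ by (3.1) and $|m|^2$ is uniformly integrable. A Taylor expansion and the law of large numbers give
$$\hat\vartheta_{\gamma_0}-\vartheta=-N^{-1}\sum_iA^{-1}m_i+o_p(N^{-1/2}),\qquad N\hat\Sigma_{\gamma_0}-\mathrm{Var}(A^{-1}m)\to_p0.\tag{A.4}$$
Lindeberg's condition holds. It remains to bound the variance of $\varphi=-\dot\rho A^{-1}m$ away from zero.

**Nondegeneracy.** We can write $\varphi=Z\{h_1(X)e+h_2e^2\}+h_3(X,Z)$, with $h_2$ constant and $|h_1(X)|\le C|X|$. Differentiating $m$ with respect to $\beta$ and taking expectations gives $\mathrm E\{Zh_1(X)X\}=\partial\rho/\partial\beta$. The first coordinate of this vector is zero and the second is at least $c$. So $\mathrm E_ch_1=0$ and $\mathrm E_ch_1^2\ge c$.

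Given $X$ and $Z=1$, the three terms in
$$h_1e+h_2e^2=(h_1\epsilon+h_2\epsilon^2)+(h_1\kappa W_u+h_2\kappa^2W_u^2)+2h_2\kappa W_u\epsilon$$
are uncorrelated. As $\mathrm E_ch_1=0$, the mean conditional variance of the first is at least $\sigma^2(1-\gamma_0^2)\mathrm E_ch_1^2$. The conditional variance of the second is at least $\kappa^2h_1^2\iota(u)$, where $\iota(v)=\min_x\mathrm{Var}(W_v+xW_v^2)$ is positive and continuous. Truncation to $|X|\le C$ gives $\mathrm E_c\{h_1^2\iota(u)\}\ge c$. Thus $\mathrm{Var}\,\varphi\ge c(1-\gamma_0^2)+c\gamma_0^2=c$. $\square$

## Appendix B

**Lemma B.1.**

*(i) For real $v,t$ we have $\mathrm E\exp(tW_v)\le\exp(t^2/2)$, $|K_j(v)|\le6^jj!$ and $K_j'=-K_{j+1}$. The $W_v$ can be defined on one probability space so that $|\partial_vW_v|\le1$. Moreover $|\psi-1|\le t^2/2$, $|\partial_t\psi|\le|t|$ and $|\partial_v\psi|\le|t|$.*

*(ii) $K_3'$ has exactly one zero $u^*$, and $K_5'(u^*)\neq0$.*

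*(iii) If $v\ne v'$, then $K_j(v)\neq K_j(v')$ for some odd $j\ge3$.*

*Proof.* (i) The cumulant generating function of $W_v$ has second derivative $1-\lambda'(v-t)\in(0,1)$. This gives the first bound and $K_j'=-K_{j+1}$. By Schwarz's lemma, $|\mathrm E\exp(zW_v)-1|\le1/2$ for complex $|z|\le1/6$. Cauchy's estimate for the logarithm then bounds $K_j$.

For $U$ uniform on $(0,1)$, define $\eta_v$ by $\Phi(-\eta_v)=U\Phi(-v)$, and set $W_v=\eta_v-\lambda(v)$. Then $\partial_v\eta_v=\lambda(v)/\lambda(\eta_v)\in(0,1]$, so $|\partial_vW_v|\le1$. The bounds on $\psi$ follow from this, $\mathrm EW_v=0$ and $\mathrm EW_v^2\le1$.

(ii) Put $h=\lambda'=\lambda(\lambda-v)$ and $z=2\lambda-v>0$. Then $K_3'=h''$, $K_5'=h^{(4)}$ and $z^2=v^2+4h$. Differentiation gives
$$h'=zh-\lambda,\qquad h''=zh'-2h(1-h),$$
$$h'''=zh''+3(2h-1)h',\qquad h^{(4)}=zh'''+4(2h-1)h''+6h'^2.$$
Since $h$ is bounded and strictly increasing, $h''$ has a zero. If $h\ge1/2$ at a zero, the equation for $h'''$ forces $h''>0$ everywhere to its right, which contradicts boundedness. So at every zero $h<1/2$ and $h'''<0$, and the zero is unique. At that point
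$$h^{(4)}=6h(1-h)z^{-2}\{4h^2-(1-2h)v^2\}.$$

To five decimals, $\lambda(-1.1)=0.25205$ and $\lambda(-1)=0.28760$. The formulas above give $h(-1.1)>0.34$, $h''(-1.1)>0.02$ and $h''(-1)<-0.0004$. Hence $-1.1<u^*<-1$, and the expression in braces exceeds $4(0.34)^2-0.32(1.1)^2>0$.

(iii) Otherwise the difference of independent copies of $W_v$ and $W_{v'}$ is symmetric about zero. Its density is the convolution of two Gaussian curves restricted to half-lines. This density is continuous, and it fails to be differentiable exactly at $\{v-\lambda(v)\}-\{v'-\lambda(v')\}$. That point is nonzero because $\lambda'<1$, which contradicts symmetry. $\square$

Call a law of $u$ with standard deviation $s$ *$L$-balanced* if $|\mathrm Eu|\le L$, $s\le L$ and $\mathrm E(u-\mathrm Eu)^4\le Ls^4$. In the next two lemmas, $a_j=\mathrm{sd}\{K_j(u)\}$ refers to such a law, and constants depend only on $L$ unless stated otherwise.

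**Lemma B.2.** *There are an odd $J\ge5$ and $s_0>0$ such that $a_2\ge cs$ and $a_3+a_5+\cdots+a_J\ge cs$. If $s\le s_0$, then $a_3+a_5\ge cs$. If also $|\mathrm Eu-u^*|\ge1/L$, then $a_3\ge cs$.*

*Furthermore, let $\bar k=\max(|k|,|\kappa|)\le L$ and $D=\sum_{j=2}^Ja_j|k^j-\kappa^j|$. Then, for any $L$-balanced law,*
$$s\,\bar k^{J-1}|k-\kappa|\le CD,\qquad a_j|k^j-\kappa^j|\le C^jj!\,D\quad(j>J).\tag{B.1}$$

*Proof.* For independent copies $u,u'$ we have $2a_j^2=\mathrm E\{K_j(u)-K_j(u')\}^2$. By the Cauchy–Schwarz and Chebyshev inequalities, there is $C$ such that the event $\{|u-\mathrm Eu|\le Cs,\ |u'-\mathrm Eu|\le Cs\}$ contributes at least $s^2$ to $\mathrm E(u-u')^2=2s^2$. On this event both points lie in a fixed compact interval $I$.

The divided differences $\{K_j(v)-K_j(v')\}/(v-v')$ extend continuously to $I^2$. The one with $j=2$ has no zero, since $\lambda''>0$. By Lemma B.1, those with odd $j$ have no common zero. By compactness, the same is true of finitely many of them. Near the diagonal $j=3,5$ suffice, and near the diagonal away from $u^*$, $j=3$ suffices. This proves the lower bounds.

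Now $|k^j-\kappa^j|\le j\bar k^{j-1}|k-\kappa|$ for all $j$, and $|k^j-\kappa^j|\ge\bar k^{j-1}|k-\kappa|/2$ for odd $j$. Also $a_j\le6^{j+1}(j+1)!\,s$ by Lemma B.1(i). These inequalities give (B.1). $\square$

By (A.1), the complete case laws of $u$ in a regular family are $L$-balanced for one $L$. With probability tending to one, so is the empirical law of $\hat u$, because the sample covariance matrix of $(X_2,\ldots,X_p)$ is bounded below and the sample fourth moments are bounded. We enlarge $L$ so that it also exceeds $1+\sup_\gamma|k_\gamma|$, and fix the corresponding $J$.

The map $\gamma\mapsto k_\gamma$ is odd, with derivative $\omega(1-\mu\gamma^2)^{-3/2}\asymp1$. Hence $|k_\gamma^j-\kappa^j|\asymp|\gamma^j-\gamma_0^j|$ for each $j\le J$. Applying (B.1) to $(\gamma,\gamma_0)$ to bound the tail of the series in (3.3), we obtain
$$d(\gamma)\asymp\sum_{j=1}^Ja_j|k_\gamma^j-\kappa^j|.\tag{B.2}$$

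**Lemma B.3.** *Let $\|\cdot\|_2$ be the $L^2$ norm of an $L$-balanced law, and let $\Pi$ project on the span of the centred functions $K_2,\ldots,K_J$. For every sufficiently small $t_1>0$ there is $c=c(L,t_1)>0$ such that, for $|k|,|\kappa|\le L$,*
$$\int_0^{t_1}\Big\|\Pi\frac{\psi(u,\kappa t)}{\psi(u,kt)}\Big\|_2dt\ge cD.$$

*Proof.* By Lemma B.1(i), for small $t$ the ratio equals $\exp(G_t)$ times a factor that is free of $u$ and has modulus at least $1/2$. Here
$$G_t=\sum_{j\ge2}\frac{(\mathrm it)^j}{j!}(\kappa^j-k^j)\{K_j(u)-\mathrm EK_j(u)\},\qquad |G_t|\le Ct^2.$$
Write $G_t=Q_t+R_t$, where $Q_t$ collects the terms with $j\le J$. By (B.1), $\|R_t\|_2\le Ct^{J+1}D$. We have $\Pi1=0$, $\Pi Q_t=Q_t$ and $|\exp(G_t)-1-G_t|\le|G_t|/2$. Therefore
$$\|\Pi\exp(G_t)\|_2\ge\tfrac12\|Q_t\|_2-Ct^{J+1}D.$$

Each coefficient of a vector valued polynomial of degree at most $J$ is its integral over $[0,1]$ against a fixed scalar polynomial. After rescaling, this gives $\int_0^{t_1}\|Q_t\|_2dt\ge ct_1^{J+1}D$, with $c$ free of $t_1\le1$. The integral in the lemma is thus at least $(c-Ct_1)t_1^{J+1}D$. $\square$

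**Proof of Theorem 4.2.** Given all the $(X_i,Z_i)$, the projections $H_j$ are fixed and the errors $e_i$ in (3.1) are independent. If $H$ is a fixed orthogonal projection and $\zeta$ has independent centred coordinates, then
$$\mathrm E\|H\zeta\|^2\le\operatorname{rank}(H)\max_i\mathrm E|\zeta_i|^2.\tag{B.3}$$
Let $\Delta=\|\hat u-u\|=O_p(1)$, and let $H_0$ project on the span of the covariate columns and $\hat\lambda$. From (3.1),
$$\|\hat e-e\|\le\|H_0e\|+\sigma\Delta=O_p(1),\tag{B.4}$$
$$H_1(X_1-\hat k_\gamma\hat\lambda)=H_1e+\kappa H_1\{\lambda(u)-\hat\lambda\}+(\kappa-\hat k_\gamma)\hat r.\tag{B.5}$$

**Coverage.** Write $\hat\sigma=\hat\sigma_{\gamma_0}$ and $V_t=\exp(\mathrm ite/\sigma)/\psi(u,\gamma_0t)$. The coordinates of $V_t$ have modulus at most 2. They have a common conditional mean, which $H_j$ annihilates for $j\ge2$. By Lemma B.1(i), the vector of ratios in (4.3) at $\gamma_0$ is within $2t\|\hat e/\hat\sigma-e/\sigma\|+4t\Delta$ of $V_t$. The weights in (4.3) sum to $1/2$, so (B.4) and (B.5) give
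$$T(\gamma_0)\le U+3\Delta+\Big(\frac{\|\hat r\|}{\hat\sigma}+\frac{\|\hat e\|}{\hat\sigma^2}\Big)|\hat\sigma-\sigma|+o_p(1),\tag{B.6}$$
where
$$U=\frac{\|H_1e\|}{\sigma}+\frac{\|H_0e\|}{2\sigma}+\sum_{j\ge2}2^{-j}\int_0^1\|H_jV_t\|\,dt.$$
By (B.3) and Minkowski's inequality,
$$(\mathrm EU^2)^{1/2}\le1+\tfrac12\sqrt{p+1}+\sqrt2<2.5+\sqrt p.$$

Pass to a subsequence along which the bounded population moments involved converge. By (A.4), the second and third terms in (B.6) converge in law. The root mean squares of their limits are the probability limits of the last two terms of $B(\gamma_0)$. Apply Chebyshev's inequality to $U$ and to these two limits. The margin between $2.5$ and $3$ absorbs the $o_p(1)$ terms, so
$$\limsup_N P_N\{T(\gamma_0)>qB(\gamma_0)\}\le3/q^2.$$
Together with Theorem 4.1, this proves (i). We also record that $T(\gamma_0)=O_p(1)$ and, by (A.3), that $\sup_\gamma B(\gamma)=O_p(1)$.

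**Sample versions of the $a_j$.** Let $\hat a_1=\|\hat r\|/\sqrt n$. For $j\ge2$, let $\hat a_j$ be the empirical standard deviation of $K_j(\hat u)$. We claim that
$$\hat a_j=a_j+O_p(N^{-1/2}),\qquad 1\le j\le J.\tag{B.7}$$
Let $f$ be $r$ if $j=1$, and $K_j(u)-\mathrm E_cK_j(u)$ otherwise. Then $\mathrm E_cf^4\le Ca_j^2$, by assumption 3 or by boundedness of $K_j$. If $a_j>0$, it follows that
$$\big|\|f\|/\sqrt n-a_j\big|\le\big|\|f\|^2/n-a_j^2\big|/a_j=O_p(N^{-1/2}).$$
If $a_j=0$, then $f=0$ almost surely. The sample projection of $f$ on the covariates (for $j=1$), or on the constants (for $j\ge2$), has norm $O_p(1)$ by population orthogonality. Replacing $u$ with $\hat u$ changes the residual norm by at most $C\Delta$. This proves (B.7).

**Rejection of distant values.** All remainders in this step are uniform in $\gamma$. By (A.2), (B.5) and (B.7), the first term of $T(\gamma)$ is at least
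$$c\sqrt N\,a_1|k_\gamma-\kappa|-O_p(1).$$

Fix $t_1$ so small that Lemma B.3 applies, that $t_1\sigma\le1$, and that $t_1\sup_\gamma\hat\sigma_\gamma\le1$ with probability tending to one. After a change of variable, the term of (4.3) with our fixed index $J$ is at least
$$c\int_0^{t_1}\Big\|H_J\frac{\exp(\mathrm it\hat e)}{\psi(\hat u,\hat k_\gamma t)}\Big\|dt.\tag{B.8}$$
Let $\chi(t)=\mathrm E\exp(\mathrm it\epsilon)$, so that $|\chi(t)|\ge1/2$ on $[0,t_1]$. The vector $\zeta_t=\exp(\mathrm ite)-\chi(t)\psi(u,\kappa t)$ has bounded coordinates that are conditionally independent and centred. By (B.4) and Lemma B.1(i),
$$\sup_{0\le t\le t_1}\|\exp(\mathrm it\hat e)-\chi(t)\psi(\hat u,\kappa t)-\zeta_t\|=O_p(1).$$
Moreover,
$$\sup_{|x|\le1}\Big\|H_J\frac{\zeta_t}{\psi(\hat u,x)}\Big\|\le\|H_J\zeta_t\|+\int_{-1}^1\Big\|H_J\Big\{\zeta_t\,\partial_x\frac1{\psi(\hat u,x)}\Big\}\Big\|dx.$$
The derivative has modulus at most 4, so the right side has bounded expectation by (B.3). Its integral over $t$ is therefore $O_p(1)$.

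Now apply Lemma B.3 to the empirical law of $\hat u$. It shows that (B.8) is at least
$$c\sqrt n\sum_{j=2}^J\hat a_j|\hat k_\gamma^j-\kappa^j|-O_p(1).$$
Combining the two terms of $T$ with (A.2), (B.2) and (B.7) gives
$$T(\gamma)\ge c\sqrt N\,d(\gamma)-O_p(1).$$
Since $T$ is uniformly $O_p(1)$ on $\hat\Gamma$ and $T(\hat\gamma)\le T(\gamma_0)$,
$$\sup\{d(\gamma):\gamma\in\hat\Gamma\cup\{\hat\gamma\}\}=O_p(N^{-1/2}).\tag{B.9}$$
Part (ii) follows from (A.2), (A.3) and (B.9). $\square$

## Appendix C

**Lemma C.1.** *Let $P\in\mathcal P$ and $|\gamma_0|,|\gamma|\le0.7$, and suppose that $d(\gamma)$ is below a sufficiently small constant. There are laws $P_0,P_1$ satisfying MDM A, with the same $\delta$ and covariate law as $P$, and with respective parameters $(\beta,\sigma,\gamma_0)$ and $(\beta_\gamma,\sigma_\gamma,\gamma)$, such that the Hellinger distance between their observed data laws is at most $Cd(\gamma)$. Under both, $\mathrm E\epsilon^8\le C$.*

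*Proof.* Write $k=k_\gamma$. Choose a number $v$ such that
$$\mathrm E_c(u-v)^2\le4Js^2,\qquad \mathrm E_c\{K_j(u)-K_j(v)\}^2\le4Ja_j^2\quad(2\le j\le J).\tag{C.1}$$
Such a number exists. If $v$ is drawn from the complete case law of $u$, each of these $J$ inequalities fails with probability at most $1/(2J)$, by Markov's inequality.

**Construction.** Let $W'\sim W_v$, and let $\Lambda$ be centred logistic with variance one. Take them independent of each other and of $(X,\eta)$. Set
$$\epsilon=kW'+\varsigma_0\Lambda\ \text{ under }P_0,\qquad \epsilon=\kappa W'+\varsigma_1\Lambda\ \text{ under }P_1,$$
where $\varsigma_0^2=\sigma^2-\kappa^2-k^2K_2(v)$ and $\varsigma_1^2=\sigma_\gamma^2-k^2-\kappa^2K_2(v)$. These choices give the required error variances.

Since $K_2\le1$ and $|\gamma_0|,|\gamma|\le0.7$, we have $\varsigma_0^2+\varsigma_1^2\ge0.02(\sigma^2+\sigma_\gamma^2)$. Since $\sigma_\gamma^2=\omega^2+\mu k^2$,
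$$|\varsigma_1^2-\varsigma_0^2|=|k^2-\kappa^2|\,|\mu-\lambda'(v)|\le|k^2-\kappa^2|(Ca_2+a_1^2)\le Cd(\gamma).$$
So both $\varsigma_0^2$ and $\varsigma_1^2$ are at least $c$, and the laws are well defined.

**Reduction.** The law of $(X,Z)$ is the same under $P_0$ and $P_1$. Given $X$ and $Z=1$, the variable $X_1-Xb$ is distributed as $\kappa r+Y_0+\varsigma_0\Lambda$ under $P_0$ and as $kr+Y_1+\varsigma_1\Lambda$ under $P_1$, where
$$Y_0=\kappa W_u+kW',\qquad Y_1=kW_u+\kappa W'.$$
The logistic location-scale family has finite Fisher information, and convolution does not increase Hellinger distance. Replacing $(kr,\varsigma_1)$ by $(\kappa r,\varsigma_0)$ therefore costs at most $C\{|k-\kappa||r|+d(\gamma)\}$. The complete case root mean square of this cost is at most $Cd(\gamma)$.

It remains to compare the densities $p_l(y)=\mathrm Ef(y-Y_l)$, $l=0,1$, where $f$ is the density of $\varsigma_0\Lambda$ and $u$ is fixed. We have $|f^{(j)}|\le Cf$ for $j\le J+1$. Hence $|\log f(y-x)-\log f(y)|\le C|x|$, and Jensen's inequality gives $p_0\ge cf$.

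Expand $x\mapsto f(y-x)$ to degree $J$ at zero. The coefficients are bounded by $Cf(y)$, and the remainder $R$ satisfies
$$|R^{(l)}(x)|\le Cf(y)|x|^{J+1-l}\exp(C|x|),\qquad l=0,1,2.$$

**Polynomial part.** The variables $Y_0,Y_1$ are centred, and their cumulants up to order $J$ are bounded. Their $j$th cumulants differ by $(\kappa^j-k^j)\{K_j(u)-K_j(v)\}$. Moments are polynomials in cumulants, so the polynomial part contributes at most
$$Cf(y)\sum_{j=2}^J|k^j-\kappa^j|\,|K_j(u)-K_j(v)|$$
to $|p_1(y)-p_0(y)|$.

**Remainder.** Using the coupling in Lemma B.1(i), put
$$Y(a,z)=\{\kappa+a(k-\kappa)\}W_z+\{k-a(k-\kappa)\}W',\qquad 0\le a\le1.$$
Then $Y(l,u)\sim Y_l$, while $Y(0,v)$ and $Y(1,v)$ have the same law. Consequently
$$\mathrm ER(Y_1)-\mathrm ER(Y_0)=\int_v^u\!\int_0^1\mathrm E\{R''(Y)\,\partial_aY\,\partial_zY+R'(Y)\,\partial_a\partial_zY\}\,da\,dz.$$
With $\bar W=|W_z|+|W'|$ and $\bar k=\max(|k|,|\kappa|)$,
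$$|Y|\le\bar k\bar W,\quad|\partial_aY|\le|k-\kappa|\bar W,\quad|\partial_zY|\le\bar k,\quad|\partial_a\partial_zY|\le|k-\kappa|.$$
The exponential moments of $\bar W$ are bounded uniformly in $z$ and $v$. The remainder thus contributes at most $Cf(y)\bar k^J|k-\kappa||u-v|$.

The squared Hellinger distance between $p_0$ and $p_1$ is at most $\int(p_1-p_0)^2/p_0$. By the two bounds above, (C.1), (B.1) and (B.2), its complete case mean is at most $Cd(\gamma)^2$. $\square$

**Proof of Theorem 4.3.** Let $x=cN^{-1/2}$ with $c$ small. Among the $\gamma\in\Gamma$ with $|\gamma|\le0.7$ and $d(\gamma)\le x$, choose one that maximizes $|\rho_\gamma-\rho|$. The laws in Lemma C.1 have partial correlations $\rho$ and $\rho_\gamma$. The total variation distance between their $N$-sample laws is at most $C\sqrt Nx\le\alpha'$. So $\mathcal R$ contains both values with $P_0$-probability at least $1-2\alpha-\alpha'$.

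For a second pair, give $\epsilon$ a logistic law with its original variance, and obtain $P_1$ from this $P_0$ by adding $x$ to $\beta_2$. The Hellinger distance is at most $Cx$, and the partial correlations differ by an amount of exact order $x$. We use whichever pair has the larger gap. All the laws so constructed, together with $\mathcal P$, form a regular family $\mathcal P'$.

It remains to show that the restriction $|\gamma|\le0.7$ changes $w_P(x)$ by at most a constant factor. Suppose that $\gamma\in\Gamma$, $|\gamma|>0.7$ and $d(\gamma)\le x$. Put $\gamma'=0.7\operatorname{sign}(\gamma)$. Then $\gamma'\in\Gamma$, and $d(\gamma')\le d(\gamma)$ term by term. Since $\gamma^2-\gamma_0^2\ge0.49-4/9>0$, Lemma B.2 and (A.1) give $|\ell_2|\le Ca_2\le Cx$. By (3.2),
$$|\rho_\gamma-\rho|\le C(|b_2\mu|+x),\qquad |b_2\mu|\le C(|\rho_{\gamma'}-\rho|+x).$$
This completes the proof. $\square$

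**Proof of Theorem 4.4.** By (B.1), $d(\gamma)\ge c(a_1+s|\gamma_0|^{J-1})|\gamma-\gamma_0|$. Hence (B.9) and (A.2) show that the starting point is $\sqrt N$-consistent.

The new estimating function has mean zero by (3.1). Locally it is bounded by $CF$, and its derivative is continuous and bounded by $CF^{3/2}$. If the mean Jacobian is nonsingular, a Taylor expansion and the uniform law of large numbers therefore give the analogue of (A.4) for the one-step estimator.

Consider a null vector of the mean Jacobian, and mark directional derivatives by dots. The unchanged equations force $\dot\delta=0$, $\dot\theta=0$ and $\dot\tau=0$. The derivatives of $e$ and $f$ then have conditional means
$$-X\dot\beta-\dot\kappa\lambda(u),\qquad -2\sigma\dot\sigma+2\kappa\dot\kappa\lambda'(u).$$
The first two blocks of (4.4) force these to equal $-\dot\kappa r$ and $2\kappa\dot\kappa\{\lambda'(u)-\mathrm E_c\lambda'(u)\}$. The last block then gives
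$$\dot\kappa\,(a_1^2+2\gamma_0^2a_2^2)=0.$$
The factor in parentheses is positive by assumption and Lemma B.2. So $\dot\kappa=0$, and then $\dot\beta=0$ and $\dot\sigma=0$.

The influence function has the form used in Appendix A, except that $h_2$ may depend on $X$ when $\gamma_0\neq0$. In that case the lower bound $\kappa^2h_1^2\iota(u)$ still applies. When $\gamma_0=0$, $h_2$ is constant and the other lower bound applies. The asymptotic variance is therefore positive. $\square$

**Proof of Corollary 4.4.1.** If $a_1>0$ or $s\gamma_0\ne0$, then $d(\gamma)\ge c|\gamma-\gamma_0|$, so $w_P(x)\asymp x$.

If $s>0$ and $a_1=\gamma_0=0$, then $d(\gamma)\asymp\gamma^2$. By (3.2), $\rho_\gamma-\rho$ is a nonzero constant times $\ell_2\gamma$, plus $O(\gamma^2)$. Thus $w_P(x)\asymp\sqrt x$ if $\ell_2\neq0$, and $w_P(x)\asymp x$ otherwise.

If $s=0$, then $d\equiv0$, $\ell_2=0$ and $\mu>0$. In this case $\rho_\gamma$ is constant on $\Gamma$ exactly when $\rho=0$. $\square$

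**Proof of Corollary 5.1.** Let $j=2,3,5$ for the three rows, so that $\nu=j/(4j-2)$.

**Upper bounds.** Suppose that $\gamma\in\Gamma$ and $d(\gamma)\le x\le1$, and put $y=|\gamma-\gamma_0|$. Then $s^2y\le Cx$. If $s$ exceeds a fixed small constant, this gives $sy\le Cx$.

For smaller $s$, Lemma B.2 gives $sy^j\le Cx$. In the first row we use $|\gamma^2-\gamma_0^2|\ge y^2$. In the second we use $|P(Z=1)-\Phi(-\mathrm E_cu)|\le Cs$, which keeps $\mathrm E_cu$ away from $u^*$. In the third we use $a_3+a_5\ge cs$. Hence
$$(sy)^{2j-1}=(s^2y)^{j-1}(sy^j)\le Cx^j.$$

With $x=CN^{-1/2}$, (A.1) and (3.2) now give
$$|\beta_{\gamma,2}-\beta_2|\le Csy\le CN^{-\nu},\qquad|\sigma_\gamma-\sigma|\le C|\gamma^2-\gamma_0^2|\le C\min(1,x/s).$$
By (2.1), $|\rho_\gamma|\asymp|\beta_{\gamma,2}|$ and
$$|\rho_\gamma-\rho|\le C(|\beta_{\gamma,2}-\beta_2|+|\rho||\sigma_\gamma-\sigma|).$$
Parts (i) and (ii) follow from Theorem 4.2, (A.2) and (B.9).

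**Lower bounds.** Let $X_2,\ldots,X_p$ be independent and uniform on $[-1,1]$, with $\beta=0$, $\sigma=1$ and $\epsilon$ normal. For small $y>0$ take $u=v+y^{j-1}X_2$, where $v=0$ if $j=2,3$ and $v=u^*$ if $j=5$. Taylor expansion gives $s\asymp|\ell_2|\asymp y^{j-1}$ and $a_1\asymp s^2$. When $j=5$ it also gives $a_3\le Cs^2$.

Take $(\gamma_0,\gamma)=(0,y)$ if $j=2$. Otherwise take $(\gamma_0,\gamma)=(y,-y)$, so that the even terms of $d(\gamma)$ vanish. In each case
$$d(\gamma)\le Cy^{2j-1},\qquad\rho=0,\qquad|\rho_\gamma|\asymp y^j.$$
As $y$ varies, the pairs supplied by Lemma C.1 form a regular family that satisfies the assumptions of the row. For $y=cN^{-1/(4j-2)}$ with $c$ small, their $N$-sample laws are within total variation distance $\alpha'$. This proves (iii). $\square$
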